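# The Price of Late Feature Fusion in One-pass Sketch Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Person re-identification (re-id) systems often describe an image by concatenating several descriptors. Offline Fisher discriminant analysis can reweight, drop or mix these descriptors after seeing the data. Sketch online Discriminant Analysis (SoDA) keeps a sketch of only $O(\ell)$ rows, and its covariance error is a $1/\ell$ fraction of the energy of one fixed concatenation. We ask how large a sketch must be for such a guarantee to hold for every fusion of $m$ descriptors chosen after the pass. For descriptors of equal length and total dimension $d$, we prove that the optimal number of rows is:

- $\Theta(\min\{d,\sqrt m\,\ell\})$ for scalar weights, when $m\ln^2(2m)\le\ell^2$;
- $\Theta(\min\{d,\sqrt m\,\ell+m\ell^{2/3}\})$ for arbitrary linear mixing;
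- $\Theta(\min\{d,m\ell\})$ in both cases if the estimate must stay below the true covariance, as SoDA's does.

One-pass algorithms in exact arithmetic attain these bounds. The first two are randomized and succeed with any fixed probability less than one. For scalar weights we also treat unequal lengths. When $d\ge\ell\ge10^4$, we show that any one-pass method with this guarantee, whatever it stores, needs $\Omega(d)$ bits for each row of the scalar-weight lower bound.

## I. Introduction

Person re-id matches images of a pedestrian across cameras. Appearance changes greatly between views, so it is common to combine several descriptors. Li, Zhong and Zheng [1] obtain their best results with a concatenation of three, of total dimension 111,312. One of them, LOMO [4], is itself a concatenation of histograms from many stripes and scales.

To learn from such features in one pass, they proposed SoDA, which stores the class means and a Frequent Directions (FD) sketch [2]. Their analysis rests on one estimate, Theorem 1 of [1]. It says that the sketched within-class covariance lies below the true one, with error $O(1/\ell)$ times the mean squared norm of a sample.

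However, this estimate is tied to the weights with which the descriptors were concatenated. A descriptor with little energy can be erased by the others. Offline Fisher discriminant analysis (FDA) has no such difficulty, because the full covariance determines that of every fusion. A one-pass learner cannot revisit the images when it finds that other weights would be better.

In this paper, we determine how far the estimate can be improved in this respect. We require one sketch to be accurate for every fusion, relative to the variance of that fusion. We construct such a sketch, the Late-Fusion Sketch (LFS), and prove lower bounds. Table I gives the results for equal lengths.

**Table I. Optimal number of rows, for equal lengths, integer $\ell\ge3$ and fixed failure probability. Each entry is capped at $d$.**

| Chosen after the pass | Estimate below the true covariance | Unrestricted estimate |
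|---|---|---|
| Nothing ($m=1$, known [2], [3]) | $\Theta(\ell)$ | $\Theta(\ell)$ |
| A weight for each descriptor | $\Theta(m\ell)$ | $\Theta(\sqrt m\,\ell)$ if $m\ln^2(2m)\le\ell^2$ |
| A linear mixing of descriptors | $\Theta(m\ell)$ | $\Theta(\sqrt m\,\ell+m\ell^{2/3})$ |

For scalar weights, existing methods need memory equivalent to $O(\min\{d,m\ell,\ell^2\log 2m\})$ rows. With $m=\ell$ long descriptors this is of order $\ell^2$, whereas the optimum is $\ell^{3/2}$.

The cost is not an artifact of estimating a matrix. For regularized two-class FDA, in a parameter range stated in Theorem 4, we prove the corresponding memory bound for any method that outputs a nearly optimal direction for one subset of descriptors named after the pass.

Sec. II reviews earlier work, and Sec. III presents LFS and its cost. Sec. IV proves the guarantees and then the lower bounds. Sec. V concludes. The study is theoretical and reports no experiments.

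## II. Related Work

**Online discriminant analysis.** Pang et al. [5] update the scatter matrices exactly. This supports every fusion but stores $d^2$ numbers. SoDA [1] stores $O((\ell+C)d)$ numbers for $C$ classes. Shi and Phillips [6] showed that an FD sketch gives relative error for ridge regression, and we use a ridge term in the same way. These sketches are analyzed for a fixed representation. To our knowledge, the cost of choosing the fusion afterwards has not been determined.

**Sketching covariances and products.** Scalar weights require all pairwise cross-covariances to be accurate (Lemma 1). Three known methods achieve this:

- FD [2], [3] needs $O(m\ell)$ rows if the descriptors can be normalized in advance.
- Co-occurring directions [7], run on every pair, needs $O(m\ell d)$ numbers.
- Random projection needs $O(\ell^2\log 2m)$ rows [8].

For mixing, FD needs $O(m\ell)$ rows if the descriptors can be decorrelated in advance.

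**Combining deterministic and random sketches.** Randomly compressing what FD discards is an existing idea. Huang [9] used it to reduce running time. Huang et al. [10] used a similar split to obtain a square-root dependence on the number of servers when the samples are distributed. Hutch++ [11] also balances deflation against random error. Our additions are two deterministic stages that control every descriptor, or every mixture, at its own unknown scale, together with the matching lower bounds. The duality in Lemma 2 is of the kind that Johnston et al. [12] use to count negative eigenvalues.

**Lower bounds.** Ghashami et al. [3] proved that the FD guarantee needs $\Omega(\ell d)$ bits. Alon and Klartag [14] determined the cost of storing approximate inner products, which corresponds to descriptors of length one. These are the two ends of our scalar-weight problem. Dagan et al. [15] proved quadratic memory bounds for streaming linear prediction. Our rank arguments adapt the Frobenius-norm bound for perturbed identity matrices; see Alon [13].

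## III. Late-Fusion Sketch (LFS)

Samples $x_1,\dots,x_N\in\mathbb R^d$ arrive with labels in $\{1,\dots,C\}$. Each consists of $m$ blocks of lengths $d_1,\dots,d_m$. Let $S_w$ and $S_b$ be the within-class and between-class covariance matrices, normalized by $N$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Throughout, $\ell\ge3$ is an integer.

A fusion replaces $x$ by $D^Tx$. We consider two families:

- **Weightings** $\mathcal W$: $D=\operatorname{diag}(\alpha_1I_{d_1},\dots,\alpha_mI_{d_m})$ with $\alpha\in\mathbb R^m$.
- **Mixings** $\mathcal M$, defined when all $d_j=p$: $D=A\otimes I_p$ with $A\in\mathbb R^{m\times m}$.

Weightings include the selection of descriptors. Mixings also include pooling them and taking differences.

A symmetric matrix $\hat S$ is an *$(\ell,\mathcal F)$-approximation* of $S_w$ if
$$
\|D^T(S_w-\hat S)D\|\le \frac{\operatorname{tr}(D^TS_wD)}{\ell}\qquad\text{for all }D\in\mathcal F. \tag{1}
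$$
It is *one-sided* if also $0\preceq\hat S\preceq S_w$.

To describe the sketch size for arbitrary lengths, put
$$
\nu(h)=\sum_{j=1}^m\min\{h,d_j\},\qquad h_*=\min\{h\in\mathbb Z_{\ge1}:h\,\nu(h)\ge\ell^2\},\qquad K=\frac{\ell^2}{h_*}.
$$
The definition gives
$$
K\le\nu(h_*),\qquad \nu(h_*-1)\le2K,\qquad h_*\ge\ell/\sqrt m. \tag{2}
$$
For equal lengths, $h_*=\lceil\max\{\ell/\sqrt m,\ell^2/d\}\rceil$. Hence $K$ is within a factor two of $\min\{d,\sqrt m\,\ell,\ell^2\}$.

### A. Updating the Class Statistics

As in SoDA, we store the count $N_c$ and mean $\bar x_c$ of each class, which give $S_b$ exactly. When $x$ arrives in class $c$, and before updating these, we form
$$
z=\sqrt{N_c/(N_c+1)}\,(x-\bar x_c),
$$
with $z=0$ for a new class. Let $Z$ have these vectors as rows. Welford's identity [16] gives $Z^TZ=NS_w$.

For a matrix $Y$ with $d$ columns, $Y_j$ denotes its $j$th block of columns. For mixings we also write $Y_a=\sum_ja_jY_j$, where $a\in\mathbb R^m$.

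LFS sketches $Z$ in two stages. The first is deterministic and has an integer parameter $h\ge1$. It retains a matrix $B$ and emits rows. We write $R$ for the matrix of all emitted rows, which is never stored.

### B. The First Stage for Weightings

We keep matrices $B^{(1)},\dots,B^{(m)}$, initially empty, and $B$ is their stack. Each has all $d$ columns, but $B^{(j)}$ is selected by looking at descriptor $j$ only.

**Algorithm 1.** For each incoming batch $Y$ of rows of $Z$, perform the following steps for $j=1,\dots,m$, and then emit $Y$.

1. Stack $B^{(j)}$ and $Y$ into a matrix $T$.
2. Let $s_1\ge s_2\ge\cdots$ be the singular values of $T_j$, padded with zeros. Set $\xi=s_h$.
3. Let $U$ contain the left singular vectors with $s_i>\xi$. Set $\Lambda=\operatorname{diag}(\xi/s_i)$ over these indices.
4. Set $B^{(j)}\leftarrow(I-\Lambda^2)^{1/2}U^TT$ and $Y\leftarrow T-U(I-\Lambda)U^TT$.

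The matrix $B^{(j)}$ has at most $\min\{h-1,d_j\}$ rows, so $B$ has at most $\nu(h-1)$ rows.

### C. The First Stage for Mixings

There are infinitely many mixtures, so we cannot treat them one at a time. For a symmetric matrix $Y$ with $p\times p$ blocks $Y_{ij}$, define
$$
\Gamma(Y)=(\operatorname{tr}Y_{ij})_{i,j\le m},\qquad \mathcal E(Y)=\Gamma(Y)\otimes I_p.
$$

**Algorithm 2.** Maintain $P=B^TB$ in factored form, starting from zero. For each row $z^T$ of $Z$, add $zz^T$ to $P$. If the rank reaches $mh$, perform the following steps.

1. Find $\Delta\succeq0$ of trace one, with range inside that of $P$, such that $h\Delta\preceq\mathcal E(\Delta)$.
2. Take the largest $\theta$ with $\theta\Delta\preceq P$, and set $P\leftarrow P-\theta\Delta$.
3. Emit rows whose Gram matrix is $\theta\Delta$.

Lemma 2 shows that step 1 is always possible. Step 2 lowers the rank, so $B$ has fewer than $mh$ rows between samples.

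### D. The Second Stage and Extraction of Discriminant Components

We keep a $k\times d$ matrix $F$, initially zero. For each emitted row $r^T$, we draw a fresh vector $g\sim\mathcal N(0,I_k/k)$ and add $gr^T$ to $F$. Thus $F=GR$ for a Gaussian matrix $G$. The estimate is
$$
\hat S=(B^TB+F^TF)/N.
$$

We also accumulate the numbers $\|Z_j\|_F^2$, or the matrix $\Gamma(Z^TZ)$ for mixings. These give $\tau_D=\operatorname{tr}(D^TS_wD)$ exactly. For a regularization level $\lambda>0$ and a fusion with $\tau_D>0$, set
$$
H_D=D^TS_wD+\lambda\tau_DI,\qquad J_D(W)=\frac{\operatorname{tr}(W^TD^TS_bDW)}{\operatorname{tr}(W^TH_DW)}.
$$
The ridge is proportional to $\tau_D$, so multiplying $D$ by a nonzero scalar does not change the Fisher score $J_D$. Replacing $S_w$ by $\hat S$ in the first term of $H_D$ defines $\hat H_D$ and $\hat J_D$. LFS extracts its components by maximizing $\hat J_D$.

### E. Computational Complexity

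We use exact real arithmetic, as in [1], [2]. Between updates, LFS stores $B$, $F$, the class statistics and the trace accumulators.

For weightings, take $h=h_*$ and buffer batches of $\lceil K\rceil$ rows. By (2), every matrix $T$ has $O(K)$ rows. Its block SVD costs $O(K^2d_j)$, and step 4 costs $O(Kd\min\{h-1,d_j\})$. Summing over $j$ and including the second stage gives amortized time $O((K+k)d)$ per sample.

For mixings, step 1 is a semidefinite feasibility problem. We claim no bound on its running time or temporary workspace.

## IV. Theoretical Analysis

### A. Reduction to Pairs of Descriptors

Let the indices $a,b$ range over $\{1,\dots,m\}$ for weightings and over $\mathbb R^m$ for mixings. In the second case, write $E_{ab}=\sum_{i,j}a_ib_jE_{ij}$ for a block matrix $E$. Put $\sigma_a^2=\operatorname{tr}(S_w)_{aa}=\|Z_a\|_F^2/N$.

**Lemma 1.** *Let $E=S_w-\hat S$. If $\|E_{ab}\|\le\sigma_a\sigma_b/\ell$ for all $a,b$, then (1) holds. Conversely, (1) implies $\|E_{ab}\|\le2\sigma_a\sigma_b/\ell$ for all $a,b$.*

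*Proof.* Let $t_i^2$ be the trace of the $i$th diagonal block of $D^TS_wD$. By hypothesis, block $(i,j)$ of $D^TED$ has norm at most $t_it_j/\ell$. For a vector $w$ with blocks $w_i$,
$$
|w^TD^TEDw|\le\frac1\ell\Big(\sum_it_i\|w_i\|\Big)^2\le\frac{\|w\|^2}{\ell}\sum_it_i^2,
$$
which is (1).

For the converse, choose a fusion with two nonzero output blocks: descriptor or mixture $a$ scaled by $\theta$, and $b$ scaled by $1/\theta$. Then (1) gives $\|E_{ab}\|\le(\theta^2\sigma_a^2+\theta^{-2}\sigma_b^2)/\ell$. Take the infimum over $\theta>0$. If $a=b$ or $m=1$, one output block suffices. ∎

### B. Relation between LFS and the Exact Covariance

We first justify Algorithm 2.

**Lemma 2.** *Every subspace $V\subseteq\mathbb R^{mp}$ of dimension at least $mh$ contains the range of a matrix $\Delta\succeq0$ with $\operatorname{tr}\Delta=1$ and $h\Delta\preceq\mathcal E(\Delta)$.*

*Proof.* The map $\mathcal E$ is self-adjoint for the trace inner product, since $\langle\mathcal E(Y),\Delta\rangle=\langle\Gamma(Y),\Gamma(\Delta)\rangle$. Let $Y$ range over positive semidefinite matrices of trace one, and $\Delta$ over those with range in $V$. Both sets are compact and convex, so the minimax theorem gives
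$$
\max_\Delta\lambda_{\min}\big(\mathcal E(\Delta)-h\Delta\big)=\min_Y\max_\Delta\,\langle\mathcal E(Y)-hY,\Delta\rangle .
$$
We show that the inner maximum on the right is nonnegative. By continuity, assume $Y\succ0$, so that $\Gamma(Y)\succ0$.

If the maximum were negative, then $h\,v^TYv>v^T\mathcal E(Y)v$ for all nonzero $v\in V$. The positive definite matrix $\mathcal E(Y)^{-1/2}Y\mathcal E(Y)^{-1/2}$ would then have at least $mh$ eigenvalues above $1/h$, and hence trace above $m$. But its trace is $\langle\Gamma(Y)^{-1},\Gamma(Y)\rangle=m$. ∎

**Lemma 3.** *Each first stage satisfies $Z^TZ=B^TB+R^TR$ and, for every index $a$ of its family,*
$$
\|R_a\|_F^2\le\|Z_a\|_F^2,\qquad \|R_a\|^2\le\|Z_a\|_F^2/h. \tag{3}
$$

*Proof.* In Algorithm 1, the new $Y$ equals $(I-UU^T+U\Lambda U^T)T$. Hence the new matrices satisfy $(B^{(j)})^TB^{(j)}+Y^TY=T^TT$. Let $R^{(j)}$ stack all outputs of level $j$, with $R^{(0)}=Z$ and $R^{(m)}=R$. Summing over batches gives
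$$
(R^{(j-1)})^TR^{(j-1)}=(B^{(j)})^TB^{(j)}+(R^{(j)})^TR^{(j)}.
$$
This proves the identity and shows that the Gram matrices of the $R^{(j)}$ decrease with $j$.

Block $j$ of an output of level $j$ has singular values $\min\{s_i,\xi\}$. Its norm is $\xi$, and its squared Frobenius norm is at least $h\xi^2$. Summing over batches,
$$
\|R_j\|^2\le\|R^{(j)}_j\|^2\le\sum\xi^2\le\|R^{(j)}_j\|_F^2/h\le\|Z_j\|_F^2/h.
$$

In Algorithm 2, the identity holds by construction. Since $\mathcal E$ is linear, summing the constraints of step 1 gives $hR^TR\preceq\mathcal E(R^TR)$. Evaluating at $a\otimes u$, for a unit vector $u$, gives $h\|R_au\|^2\le\|R_a\|_F^2$.

In both cases $R^TR\preceq Z^TZ$, which gives the first inequality in (3) and completes the second. ∎

**Theorem 1.** *Fix a stream and $0<\delta<1$. In (a) and (b), let*
$$
k=\Big\lceil c_0\,\frac{\ell^2}{h}\Big(1+\frac qh\Big)\Big\rceil,
$$
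*where $c_0$ is a sufficiently large absolute constant.*

*(a) With $h=h_*$ and $q=1+\ln(m/\delta)$, LFS gives an $(\ell,\mathcal W)$-approximation with probability at least $1-\delta$. For fixed $\delta$, it uses $O(K)$ rows if $m\ln^2(2m)\le\ell^2$, and $O(K\log 2m)$ rows in general.*

*(b) For equal lengths, with $h=\lceil\max\{\ell/\sqrt m,\ell^{2/3}\}\rceil$ and $q=m+\ln(1/\delta)$, LFS gives an $(\ell,\mathcal M)$-approximation with probability at least $1-\delta$. For fixed $\delta$, it uses $O(\sqrt m\,\ell+m\ell^{2/3})$ rows.*

*(c) For either family, the first stage alone, with $h=\ell$, deterministically gives a one-sided approximation with at most $\nu(\ell)$ rows.*

*Proof.* In (c), $NE=R^TR\succeq0$. By (3), $\|E_{ab}\|\le\|R_a\|\|R_b\|/N\le\sigma_a\sigma_b/\ell$, and Lemma 1 applies.

In (a) and (b), $NE=R^T(I-G^TG)R$, where $R$ does not depend on $G$. We use inequality (6) of the Appendix, with its parameters $v$, $\omega$, $t$ and $\gamma$. Below, $g$ is a standard Gaussian vector, distributed as a row of $\sqrt k\,G$.

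*Weightings.* If $h_*>\ell$, then $\nu(\ell)<\ell$, so every $d_j<h$. In this case $\xi=0$ throughout, $R=0$, and the sketch is exact. Assume therefore that $h\le\ell$.

Blocks with $Z_i=0$ have $R_i=0$ and cause no error. For any other pair $i,j$, consider the Euclidean vector
$$
X=\big(R_i^Tg/\|Z_i\|_F,\ R_j^Tg/\|Z_j\|_F\big).
$$
By (3), $v\le2/h$ and $\omega^2\le2$. The left side of (6) bounds $\|E_{ij}\|/(\sigma_i\sigma_j)$. Take $t=1+\ln(m^2/\delta)\le2q$ and a union bound over pairs.

*Mixings.* Here $h\le\ell$. If $Z_a=0$ then $R_a=0$, so we may work modulo such $a$. Choose a basis $a_1,\dots,a_r$ of the quotient, with $r\le m$, that is orthonormal for the norm $\|Z_a\|_F$. Write $a(y)=\sum_iy_ia_i$.

Let $X$ be the $p\times r$ matrix with columns $R_{a_i}^Tg$, in the space of matrices with the spectral norm. The dual unit ball is the convex hull of the matrices $uy^T$ with $\|u\|=\|y\|=1$, and
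$$
\langle X,uy^T\rangle=g^TR_{a(y)}u.
$$
Thus $v\le1/h$ by (3), and the left side of (6) bounds $\|E_{ab}\|/(\sigma_a\sigma_b)$ for all $a,b$ at once.

For a fixed unit vector $y$, the function $g\mapsto\|Xy\|$ has mean at most one and Lipschitz constant at most $h^{-1/2}$. The unit sphere has a $1/2$-net of at most $5^m$ points, and $\|X\|$ is at most twice the maximum of $\|Xy\|$ over this net. By (7),
$$
\omega\le2\big(1+\sqrt{2m\ln5/h}\big),\qquad\text{so}\qquad \omega^2\le26(1+m/h).
$$
Take $t=1+\ln(1/\delta)\le q$.

*Both families.* We now have $v\le2/h$ and $\gamma\le27(1+q/h)$, so $\gamma/k\le27h/(c_0\ell^2)$. Since $h\le\ell$, the right side of (6) is at most
$$
\frac c\ell\Big(\sqrt{54/c_0}+27/c_0\Big)\le\frac1\ell
$$
for large $c_0$. Lemma 1 gives (1).

The row counts are at most $\nu(h_*-1)+k$ in (a) and $mh+k$ in (b). The stated bounds follow from (2) and the choices of $h$. ∎

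If a count exceeds $d$, we instead maintain an exact factor of $Z^TZ$ with at most $d$ rows.

### C. How Close Is the Learned Projection to the Offline Optimum?

Theorem 5 of [1] gives a Fisher-score bound that does not depend on a regularizer. Its proof bounds $\|w\|$ using $w^TS_bw\le1$, which is not possible when $S_b$ is singular. We therefore do not rely on it, and analyze the regularized score directly.

**Theorem 2.** *Suppose that (1) holds and $\eta=1/(\lambda\ell)<1$.*

*(a) Over any set of pairs $(D,W)$ with $D\in\mathcal F$, $\tau_D>0$ and $W\ne0$, a maximizer of $\hat J_D(W)$ attains at least a fraction $(1-\eta)/(1+\eta)$ of the best value of $J_D(W)$.*

*(b) For two classes, fix such a $D$ and write $D^TS_bD=\beta\beta^T$. If $\beta\ne0$, then $\hat w=\hat H_D^{-1}\beta$ satisfies*
$$
J_D(\hat w)\ge(1-\eta^2)\max_wJ_D(w). \tag{4}
$$

*Proof.* We have $\|H_D-\hat H_D\|\le\eta\lambda\tau_D$ and $H_D\succeq\lambda\tau_DI$. Hence
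$$
(1-\eta)H_D\preceq\hat H_D\preceq(1+\eta)H_D.
$$
It follows that $(1-\eta)\hat J_D\le J_D\le(1+\eta)\hat J_D$, which proves (a).

Part (b) is a form of the Kantorovich inequality. Set $y=H_D^{-1/2}\beta$ and $y'=H_D^{1/2}\hat w$. The ratio $J_D(\hat w)/\max_wJ_D(w)$ is the squared cosine of their angle. Since $y=H_D^{-1/2}\hat H_DH_D^{-1/2}y'$, we have $\|y-y'\|\le\eta\|y'\|$. The sine of the angle is therefore at most $\eta$. ∎

In particular, the fusion itself may be optimized on the sketch.

### D. Can Any Sketch Use Fewer Rows?

We bound the rank of $\hat S$. The bounds therefore also apply to offline methods with unlimited computation.

**Theorem 3.** *For each of the following statements and every choice of lengths to which it applies, there is a data set for which it holds.*

*(a) Every $(\ell,\mathcal W)$-approximation has rank at least $K/32$.*

*(b) For equal lengths, every $(\ell,\mathcal M)$-approximation has rank $\Omega(\min\{d,\sqrt m\,\ell+m\ell^{2/3}\})$.*

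*(c) Every one-sided $(\ell,\mathcal W)$-approximation has rank at least $\nu(\ell)/6$.*

*Proof.* In each case $S_w$ is the projector onto $n$ chosen coordinates. It is realized by giving each class the samples $\pm\sqrt n\,e_t$ for these coordinates. Let $E'$ be the restriction of $S_w-\hat S$ to them. It acts as the identity on the kernel of the restriction of $\hat S$, so
$$
\operatorname{rank}\hat S\ge n-\|E'\|_F^2. \tag{5}
$$

(a) If $K<8$, choose one coordinate; then (1) forces $\hat S\ne0$. Otherwise choose $n=\lfloor K/8\rfloor$ coordinates, with $n_j\le h_*$ in block $j$. This is possible by (2).

By Lemma 1, $\|E'_{ij}\|^2\le4n_in_j/\ell^2$, and this block has rank at most $h_*$. Thus
$$
\|E'\|_F^2\le4h_*n^2/\ell^2=4n^2/K\le n/2.
$$
By (5), the rank is at least $n/2\ge K/32$.

(b) Put $h=\min\{p,\lfloor\ell^{2/3}/2\rfloor\}\ge1$, and choose the first $h$ coordinates of every block. Then $n=mh$ and $\sigma_a^2=h\|a\|^2$.

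For $s,t\le h$, form the $m\times m$ matrix $M^{st}$ with entries $(E_{ij})_{st}$. Since $a^TM^{st}b=(E_{ab})_{st}$, Lemma 1 gives $\|M^{st}\|\le2h/\ell$. Therefore
$$
\|E'\|_F^2=\sum_{s,t\le h}\|M^{st}\|_F^2\le4mh^4/\ell^2\le mh/2.
$$
By (5), the rank is $\Omega(\min\{d,m\ell^{2/3}\})$.

If $m\ge\ell^{2/3}$, this is the claimed bound. Otherwise $K=\Theta(\min\{d,\sqrt m\,\ell\})$, and the claim follows from (a), since $\mathcal W\subseteq\mathcal M$.

(c) Put $h=\lfloor\ell/2\rfloor$, and choose $\min\{h,d_j\}$ coordinates in block $j$. Then $n=\nu(h)\ge\nu(\ell)/3$. Applying (1) to one descriptor at a time gives $\hat S_{tt}\ge1-h/\ell\ge1/2$ on every chosen coordinate. All eigenvalues of a one-sided $\hat S$ lie in $[0,1]$, so $\operatorname{rank}\hat S\ge\operatorname{tr}\hat S\ge n/2$. ∎

For equal lengths, $\nu(\ell)=\min\{d,m\ell\}$, and (c) also applies to mixings. Theorems 1 and 3 thus establish Table I.

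### E. Can Another One-pass Method Use Less Memory?

We now allow an arbitrary algorithm with $s$ bits of state between samples, unlimited computation and free access to a random string. After the stream, it receives a weighting $D$ with weights in $\{0,1\}$ and returns one direction.

**Theorem 4.** *Let $0<\lambda\le1$, $\eta=1/(\lambda\ell)\le10^{-4}$ and $d\ge\ell$. Assume $h_*\ge1/\lambda$, which holds if $m\le\eta^{-2}$ or $\lambda=1$. Suppose that, for every two-class stream and every such $D$ with $\tau_D>0$, the output satisfies (4) with probability at least $2/3$. Then $s=\Omega(Kd)$.*

*For $d\ge\ell\ge10^4$, the same bound holds for any one-pass algorithm that outputs an $(\ell,\mathcal W)$-approximation with probability at least $2/3$.*

*Proof.* Write $h=h_*$. Since $d\ge\ell$, we have $\nu(\ell)\ge\ell$, so $h\le\ell$ and $K\ge\ell$. Put $n=\lfloor K/300\rfloor$. Then $n\ge K/600\ge1/\lambda$.

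*Step 1: choosing coordinates.* Order the blocks so that $d_1\ge d_2\ge\cdots$. Let $L$ contain $\lceil d_1/2\rceil$ coordinates of block 1 and all coordinates of blocks $3,5,\dots$. Its size satisfies $r=|L|\ge d/4\ge1/\lambda$.

Outside $L$ we can choose at least $\nu(h)/3$ coordinates with at most $h$ in each block. To see this, put $n_1=\min\{h,d_1\}$. The even blocks supply at least $(\nu(h)-n_1)/2$, and block 1 supplies at least $n_1/3$ when $d_1\ge2$. When $d_1=1$, the even blocks supply $\lfloor m/2\rfloor\ge\nu(h)/3$.

By (2), we may select $n$ of these coordinates. Call them *markers*, and denote their unit vectors by $e_1,\dots,e_n$. Let $D_t$ retain the odd blocks and the block containing marker $t$. It retains all of $L$ and at most $2h$ markers.

*Step 2: the stream.* Draw $a_1,\dots,a_n$ independently and uniformly from $\{\pm r^{-1/2}\}^L$. Let $Y$ have rows
$$
y_i=h^{-1/2}e_i+n^{-1/2}a_i.
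$$
The first half of the stream gives each class all the samples $\pm y_i$. The second half depends only on an index $t$. It gives class 1 exactly $2n$ copies of $\sqrt{2\lambda/n}\,e_t$, and class 2 the same number of copies of its negative. The query is $D_t$.

Direct calculation gives
$$
NS_w=4(Y^TY+\lambda e_te_t^T),\qquad NS_b=4\lambda e_te_t^T.
$$
After cancelling the common factor, the score is $\lambda\langle w,e_t\rangle^2/(w^THw)$, where
$$
H=D_tY^TYD_t+\lambda e_te_t^T+\lambda\tau I.
$$
Here $\tau$ is the trace of the first two terms. It lies in $[1,4]$ and does not depend on the $a_i$.

For $v\perp e_t$,
$$
(e_t+v)^TH(e_t+v)=\kappa+2\rho\langle a_t,v\rangle+v^THv,
$$
where $\kappa=1/h+\lambda+\lambda\tau\le6\lambda$ and $\rho=(hn)^{-1/2}$. Our choice of $n$ gives $\rho^2\ge300/\ell^2=300\lambda^2\eta^2$.

*Step 3: a good direction reveals information about $a_t$.* We have $\mathbb E\|Ya_t\|^2\le1/n+1/r\le2\lambda$. By Markov's inequality, with probability at least $9/10$,
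$$
a_t^THa_t=\|Ya_t\|^2+\lambda\tau\le24\lambda.
$$
On this event, the choice $v=-\rho a_t/(24\lambda)$ makes the quadratic form at most $\kappa-\rho^2/(24\lambda)$.

An output satisfying (4) has a nonzero $e_t$ coordinate. Rescale it to $w=e_t+v$ with $v\perp e_t$. Then $(1-\eta^2)w^THw\le\kappa-\rho^2/(24\lambda)$. Since $\eta^2\kappa\le\rho^2/(50\lambda)$,
$$
(1-\eta^2)(w^THw-\kappa)\le-\frac{\rho^2}{48\lambda}.
$$
The right side is negative, so the factor $1-\eta^2$ may be dropped. Using $H\succeq\lambda I$, we obtain
$$
-2\rho\langle a_t,v\rangle\ge\lambda\|v\|^2+\frac{\rho^2}{48\lambda}\ge\frac{2\rho\|v\|}{7}.
$$
Thus $v\ne0$, and the unit vector $u_t=-v/\|v\|$ satisfies $\langle a_t,u_t\rangle\ge1/7$. For each $t$, this happens with probability at least $2/3-1/10>1/2$. When this rule does not define $u_t$, take a fixed unit vector.

*Step 4: counting.* Run all $n$ continuations from the state reached after the first half. The expected number of indices with $\langle a_t,u_t\rangle\ge1/7$ is at least $n/2$. Hence there are at least $n/4$ such indices with probability at least $1/3$. Fix a random string for which this remains true over the choice of the $a_i$.

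Each of the $2^s$ states now determines $u_1,\dots,u_n$. For fixed unit vectors, the events $\langle a_t,u_t\rangle\ge1/7$ are independent. By Hoeffding's inequality, each has probability at most $e^{-r/98}$. A union bound over states and index sets gives
$$
1/3\le2^{s+n}e^{-nr/392}.
$$
Since $r\ge d/4\ge2500$, this yields $s\ge nr/600=\Omega(Kd)$.

For the last assertion, take $\lambda=1$. Given an approximation $\hat S$, Theorem 2(b) supplies the direction needed in Step 3. Computing it requires only $S_b$ and $\tau$ in addition, and neither depends on the $a_i$. ∎

### F. Discussion

*1) LFS vs. SoDA.* SoDA's covariance estimate has two properties: its error is small, and it never exceeds the true covariance. For a fixed fusion, the second property costs only a constant factor. For late weighting of long descriptors, in the range of Table I, it costs a factor of order $\sqrt m$. No initial rescaling of the features removes this cost from FD, because the resulting estimate is still one-sided.

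*2) Weighting vs. mixing.* For equal lengths, the first stage spends about $mh$ rows, and the second leaves an error of order $1/\sqrt{hk}$. Balancing the stages gives $\sqrt m\,\ell$. Covering all mixtures adds an error of order $\sqrt m/(h\sqrt k)$, which produces $m\ell^{2/3}$. Theorem 3 shows that both terms are necessary. In particular, mixing costs no more than weighting, up to constants, when $m\le\ell^{2/3}$. At the other extreme, $p=1$ allows every linear map, and $\Omega(d)$ rows are needed.

*3) Limits of the analysis.* For weightings with $m\ln^2(2m)>\ell^2$, our row bounds may differ by a factor $O(\log 2m)$. The term $m\ell^{2/3}$ is proved necessary for rank, but not for arbitrary data structures. Theorem 4 counts bits and Theorem 1 counts real numbers; we do not analyze rounding. The constants are not optimized, and the saving concerns many descriptors rather than a handful.

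## V. Conclusion

We have studied the cost of making SoDA's covariance guarantee hold for fusions chosen after the data are gone. For sufficiently long descriptors of equal length, keeping the one-sided guarantee takes $\Theta(m\ell)$ rows. Allowing two-sided error reduces this to $\Theta(\sqrt m\,\ell)$ for weightings with $m\ln^2(2m)\le\ell^2$, and to $\Theta(\sqrt m\,\ell+m\ell^{2/3})$ for mixings. LFS attains these sizes in one pass without knowing the scales of the descriptors in advance.

## Appendix

**Gaussian sample covariances.** We use Corollary 2 of [17], in the numbering of the arXiv version. Let $X,X_1,\dots,X_k$ be independent, identically distributed centered Gaussian vectors in a finite-dimensional normed space with dual norm $\|\cdot\|_*$. For $t\ge1$, put
$$
v=\sup_{\|u\|_*\le1}\mathbb E\langle X,u\rangle^2,\qquad\omega=\mathbb E\|X\|,\qquad\gamma=\omega^2+vt.
$$
There is an absolute constant $c$ such that, with probability at least $1-e^{-t}$,
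$$
\sup_{\|u\|_*,\|u'\|_*\le1}\Big|\frac1k\sum_{i=1}^k\langle X_i,u\rangle\langle X_i,u'\rangle-\mathbb E\langle X,u\rangle\langle X,u'\rangle\Big|\le c\Big(\sqrt{\frac{v\gamma}{k}}+\frac\gamma k\Big). \tag{6}
$$

**Maxima of Lipschitz functions.** Let $g$ be a standard Gaussian vector, and let $f_1,\dots,f_M$ be $b$-Lipschitz functions. Gaussian concentration and the sub-Gaussian maximal inequality [18] give
$$
\mathbb E\max_if_i(g)\le\max_i\mathbb Ef_i(g)+b\sqrt{2\ln M}. \tag{7}
$$
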